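# Self-Confident Learning from Mistakes Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The Perceptron algorithm and its $p$-norm relatives change their state only after a mistake. Up to lower-order terms they make at most $D$ mistakes, where $D$ is the hinge loss of a comparison vector. The randomized self-confident algorithm of Auer and Gentile replaces $D$ by $D/2$, but it also learns from examples it classifies correctly. We ask whether the factor $1/2$ can be obtained from the mistakes alone.

Let $2\le p<\infty$, let $X$ bound the $p$-norm of the instances, let $U$ bound the dual norm of the comparison vector, and put $k=\max\{1,(p-1)U^2X^2\}$. We give a linear-time mistake-driven algorithm, knowing $U$ but not $X$ or $D$, that makes $D/2+O(k^{1/3}D^{2/3}+k)$ mistakes in expectation. Against an adversary who sees the past guesses, this excess is optimal among all mistake-driven algorithms, provided $UX\ge4$, $D\ge k$, and the dimension is large. For $p=2$, the exponent $2/3$ is also unavoidable in dimension-free high-probability bounds for sequences fixed in advance.

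For expected mistakes on fixed sequences the exponent drops. An inefficient mistake-driven algorithm, which knows $U$ and $X$ and draws its tuning at random, has excess $O(\sqrt{kD}+k)$ up to factors logarithmic in $k+D$.

## 1 Introduction

A self-confident algorithm tunes its learning rate by its own loss. In the randomized classifier of Auer and Gentile [AG00], that loss is the *probability* of a mistake. The algorithm updates whenever this probability is positive, even if its guess turns out to be right. We study what can be achieved when a correct guess leaves no trace at all.

This restriction is one of the attractive features of the Perceptron algorithm. It makes the number of updates, and the number of support vectors in a kernel implementation, at most the number of mistakes.

### 1.1 A motivating example

Suppose that the scalar instance $x=1$ is presented repeatedly, with independent labels equal to $-1$ with probability $\nu<1/2$. The vector $u=1$ has expected hinge loss $2\nu$ per trial. Half the hinge loss is therefore the best possible error rate.

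Consider a randomized algorithm that adds a fixed multiple of the label to its weight after each mistake. If the weight is to stay bounded, the two kinds of mistakes must be equally frequent. The frequency $\phi$ of the guess $-1$ then satisfies $(1-\nu)\phi=\nu(1-\phi)$. Hence $\phi=\nu$, and the error rate is $2\nu(1-\nu)$.

To approach the rate $\nu$, the algorithm must let $\phi$ tend to zero. It then hardly ever records a positive example, and it must give a large weight to those it does record. We determine the cost of these rare, large updates.

### 1.2 Learning from mistakes versus learning from all examples

The deterministic $p$-norm Perceptron is mistake-driven and makes $D+O(\sqrt{kD}+k)$ mistakes [GLS97, GL99, Gen03]. No deterministic algorithm has a leading coefficient below 1: it can be forced to err on every trial, while $u=0$ has hinge loss 1 per trial. Theorem 9 of [AG00] bounds the expected number of mistakes of a randomized algorithm by

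$$\tfrac12D+O\big(\sqrt{kD}+k\big). \tag{1}$$

We know of no earlier study of the coefficient $1/2$ for mistake-driven $p$-norm algorithms.

The closest techniques come from bandit problems. Small-loss bounds were obtained by discarding improbable actions in [AAGO06], and for finite sets of experts in [ABL18]. Our update sizes are importance weights with a shifted denominator, as in implicit exploration [KNVM14].

Dimension-free bandit bounds of order $T^{2/3}$ over $T$ trials were proved for the Banditron [KST08]. Foster and Krishnamurthy [FK18] extended them, nonconstructively and up to logarithms, to smooth norms. A bandit learner may remember every instance, however, and with two labels it can infer every label. Bandit feedback alone therefore costs nothing in our problem.

Recent work separates fixed sequences from reactive adversaries for bandits with changing comparators [QW26], and uses randomly drawn learning rates against fixed sequences [Zha26]. Our separation concerns a single fixed comparator.

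### 1.3 The learning model

Fix dual exponents $2\le p<\infty$ and $q=p/(p-1)$. The comparison class is $\mathcal W_U=\{u\in\mathbb R^n:\|u\|_q\le U\}$. All instances satisfy $\|x_t\|_p\le X$, and $k=\max\{1,(p-1)U^2X^2\}$.

In trial $t$ an example $(x_t,y_t)\in\mathbb R^n\times\{-1,+1\}$ is chosen. The algorithm sees $x_t$, computes $\hat y_t\in[-1,1]$, and uses a fresh coin to make a guess in $\{-1,+1\}$ with mean $\hat y_t$. Let $m_t$ be the indicator of a mistake. We write $\mathbb E_t$ for expectation given everything before this guess, including $(x_t,y_t)$. Thus

$$l_t:=\mathbb E_t\, m_t=\tfrac12|y_t-\hat y_t|.$$

A *reactive adversary* may choose each example, possibly at random, after seeing the earlier guesses. A *fixed sequence* is chosen before the run.

An algorithm is *mistake-driven* if $\hat y_t$ is a function of $x_t$, a private random seed drawn at the start, and the ordered list of examples on which it has erred. Our lower bounds remain valid if it also knows $t$ and the times of its mistakes.

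The hinge loss of $u$, called its *deviation* in [AG00], is $\Delta_t=(1-y_t\,u\cdot x_t)_+$, where $(s)_+=\max\{0,s\}$. We put

$$M_T=\sum_{t\le T}m_t,\qquad D_{u,T}=\sum_{t\le T}\Delta_t,\qquad R_T(u)=M_T-\tfrac12D_{u,T},$$

and call $R_T(u)$ the regret. The clipping function with knot $c>0$ is $\sigma_c(s)=\max\{-1,\min\{1,s/c\}\}$. All constants hidden by $O(\cdot)$ are absolute.

### 1.4 Three kinds of guarantees

Section 2 gives a self-confident algorithm with regret of order $k^{1/3}D^{2/3}+k$, in expectation and, with logarithmic factors in the confidence level, with high probability. Section 3 gives lower bounds for two kinds of guarantees: expected regret against reactive adversaries, and high-probability regret on fixed sequences. Section 4 treats the third kind, expected regret on fixed sequences, and recovers (1) up to logarithms.

## 2 A mistake-driven self-confident $p$-norm algorithm

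Let $\mathbf f$ be the gradient of $\frac12\|\cdot\|_q^2$, and let $\Pi(w)=w/\max\{1,\|w\|_q/U\}$. The algorithm is shown in Figure 1. It is mistake-driven and takes $O(n)$ time per trial.

> **Initialization:** $w_1=0$.
>
> **For** $t=1,2,\dots$:
>
> 1. Get $x_t$. Let $X_t$ be the largest $p$-norm among $x_t$ and the instances of earlier mistakes. Set
> $$k_t=\max\{1,(p-1)U^2X_t^2\},\qquad \alpha_t=\Big(\frac{k_t}{k_t+M_{t-1}+1}\Big)^{1/3},$$
> $$c_t=1-\alpha_t,\qquad \eta_t=\frac{\alpha_t^2U^2}{4k_t}.$$
> 2. Make a random guess with mean $\hat y_t=\sigma_{c_t}(w_t\cdot x_t)$.
> 3. If the guess is right, set $w_{t+1}=w_t$. Otherwise set
> $$a_t=\frac{c_t}{1-y_t\,w_t\cdot x_t-\alpha_t/2},\qquad w_{t+1}=\Pi\big(\mathbf f^{-1}(\mathbf f(w_t)+\eta_ta_ty_tx_t)\big).$$

*Figure 1: The mistake-driven self-confident $p$-norm algorithm.*

**Theorem 1** *For every $u\in\mathcal W_U$ and every reactive adversary, the algorithm in Figure 1 satisfies the following.*

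*(a) For every $T$, with $\bar D=\mathbb E D_{u,T}$,*
$$\mathbb E M_T\le\tfrac12\bar D+O\big(k^{1/3}\bar D^{2/3}+k\big).$$

*(b) Let $D\ge0$, $\delta\in(0,1)$ and $L=\ln(e/\delta)$. With probability at least $1-\delta$, simultaneously for all $T$ such that $D_{u,T}\le D$,*
$$M_T\le\tfrac12D_{u,T}+O\big(Lk^{1/3}D^{2/3}+L^3k\big).$$

### 2.1 Proof of the upper bound

Let $d_{\mathbf f}$ be the Bregman divergence of $\frac12\|\cdot\|_q^2$. The next lemma combines Lemmas 3, 4 and 6 of [AG00] with the second-order estimate of [GLS97, GL99].

**Lemma 2** *Let $u,w\in\mathcal W_U$, $z\in\mathbb R^n$ and $w'=\Pi(\mathbf f^{-1}(\mathbf f(w)+z))$. Then $0\le d_{\mathbf f}(u,w)\le2U^2$ and*
$$(u-w)\cdot z\le d_{\mathbf f}(u,w)-d_{\mathbf f}(u,w')+\tfrac{p-1}2\|z\|_p^2.$$

**Proof of Theorem 1.** Put $g_t=1-y_t\,w_t\cdot x_t$, so that $l_t=\min\{1,(g_t-\alpha_t)_+/(2c_t)\}$. Define $a_t$ as in Figure 1 whenever $l_t>0$, and let $a_t=0$ otherwise. If $l_t>0$ then $g_t>\alpha_t$, and therefore

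$$l_ta_t\le\frac12,\qquad a_t\le\frac2{\alpha_t},\qquad a_tg_t=c_t+\frac{\alpha_ta_t}2\ge c_t+\frac{\alpha_t^2a_t^2}4. \tag{2}$$

On a mistaken trial we apply Lemma 2 with $z=\eta_ta_ty_tx_t$. Since $y_t(u-w_t)\cdot x_t\ge g_t-\Delta_t$, we obtain

$$a_t(g_t-\Delta_t)\le\frac{d_{\mathbf f}(u,w_t)-d_{\mathbf f}(u,w_{t+1})}{\eta_t}+\frac{\alpha_t^2a_t^2}8 .$$

Set $Y_t=a_t\Delta_t-\alpha_t^2a_t^2/8$. By (2),

$$1-\alpha_t\le Y_t+\frac{d_{\mathbf f}(u,w_t)-d_{\mathbf f}(u,w_{t+1})}{\eta_t}.$$

We sum over the mistaken trials. Along these trials

$$\frac1{\eta_t}=\frac{4k_t^{1/3}(k_t+M_{t-1}+1)^{2/3}}{U^2}$$

is nondecreasing. Summation by parts and the bound $d_{\mathbf f}\le2U^2$ show that the divergence terms add up to at most $8k^{1/3}(k+M_T)^{2/3}$. At the $j$-th mistake we have $\alpha_t\le(k/(k+j))^{1/3}$, so the $\alpha_t$ add up to at most $\frac32k^{1/3}(k+M_T)^{2/3}$. Hence, on every run,

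$$M_T\le\sum_{t\le T}m_tY_t+10\,k^{1/3}(k+M_T)^{2/3}. \tag{3}$$

For $M,A\ge0$ and $B\ge1$ we have

$$M\le A+Bk^{1/3}(k+M)^{2/3}\quad\Longrightarrow\quad k+M\le3A+4B^3k, \tag{4}$$

because $Bk^{1/3}(k+M)^{2/3}\le\frac13B^3k+\frac23(k+M)$.

*Part (a).* By (2), $\mathbb E_t[m_tY_t]\le\Delta_t/2$. Taking expectations in (3) and using Jensen's inequality gives

$$\mathbb EM_T\le\tfrac12\bar D+10k^{1/3}(k+\mathbb EM_T)^{2/3}.$$

Now (4) yields $k+\mathbb EM_T=O(\bar D+k)$. Substituting this in the right-hand side proves (a).

*Part (b).* Let
$$N=\big\lceil\tfrac32D+4(32L)^3k\big\rceil,\qquad \rho=k^{1/3}(k+N)^{2/3},\qquad \lambda=\frac1{32\rho}.$$

Consider a trial with $M_{t-1}<N$. Then $\lambda\le\alpha_t^2/(32k_t)$. Also $\Delta_t\le1+UX_t\le2\sqrt{k_t}$, so (2) gives $|Y_t|\le2a_t\sqrt{k_t}$. It follows that $\lambda|Y_t|\le1$ and $\lambda Y_t^2\le\alpha_t^2a_t^2/8$. Thus

$$\mathbb E_t\,e^{\lambda m_tY_t}\le1+l_t\lambda(Y_t+\lambda Y_t^2)\le1+\lambda l_ta_t\Delta_t\le e^{\lambda\Delta_t/2}.$$

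The process $\exp\big(\lambda\sum_{s\le t}(m_sY_s-\Delta_s/2)\big)$, stopped at the $N$-th mistake, is therefore a nonnegative supermartingale. By Ville's maximal inequality and (3), with probability at least $1-\delta$,

$$M_T\le\tfrac12D_{u,T}+32\rho\ln(1/\delta)+10\rho\le\tfrac12D_{u,T}+32L\rho$$

for all $T$ up to and including the $N$-th mistake.

On this event the $N$-th mistake cannot occur while $D_{u,T}\le D$, since (4) would then contradict the choice of $N$. Finally, $L\rho=O(Lk^{1/3}D^{2/3}+L^3k)$. $\square$

## 3 Lower bounds for mistake-driven algorithms

The results of this section apply to all mistake-driven algorithms, with no limit on computation and with all parameters known in advance.

### 3.1 Reactive adversaries

**Theorem 3** *Let $UX\ge4$ and $D\ge k$. There is a dimension $n$ such that, for every mistake-driven algorithm, there are $u\in\mathcal W_U$, a reactive adversary and a length $T$ for which $D_{u,T}\le D$ on every run and*
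$$\mathbb E R_T(u)\ge\frac{k^{1/3}D^{2/3}}{300}.$$

We need many instances on which the comparison vector can independently lower its prediction by a small amount. The following lemma is proved in the appendix.

**Lemma 4** *Let $UX\ge4$, let $N\ge8$ be an integer, and put $d=\lfloor kN^2/1024\rfloor\ge1$ and $n=2^d$. There are $z_0,\dots,z_d\in\mathbb R^n$ of $p$-norm at most $X$ such that, for every $s\in\{0,1\}^d$, some $u_s\in\mathcal W_U$ satisfies*
$$u_s\cdot z_0=1,\qquad u_s\cdot z_i=1-2s_i/N\quad(1\le i\le d).$$

**Proof of Theorem 3.** Take $N=\lfloor8(D/k)^{1/3}\rfloor$ in Lemma 4. Then

$$2Nd\le D,\qquad d\ge\frac{kN^2}{2048}\ge\frac{49}{2048}k^{1/3}D^{2/3}.$$

Draw independent bits $s_i$ with $\Pr(s_i=1)=1/5$. The adversary plays $d$ phases. Each trial of phase $i$ is generated independently as follows.

- With probability $1/4$, the example is $(z_i,-1)$.
- Otherwise, it is $(z_i,+1)$ if $s_i=0$, and $(z_0,+1)$ if $s_i=1$.

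The phase ends after the algorithm's first guess $-1$ or after the $N$-th negative example, whichever comes first.

Positive examples have deviation 0 for $u_s$, and negative examples in phase $i$ have deviation $2-2s_i/N$. The total deviation is thus at most $2Nd\le D$. The regret in phase $i$ equals

$$\#\{\text{wrong guesses }-1\}-\#\{\text{right guesses }-1\}+\frac{s_i}N\,\#\{\text{negative examples}\}. \tag{5}$$

Condition on the seed and on the history before phase $i$. These are independent of $s_i$. Draw all future labels and coins in advance, and consider a fictitious phase in which the guesses are forced to be $+1$ until the $N$-th negative label. In it the algorithm's list grows by $(z_i,-1)$ at each negative label, whatever the value of $s_i$.

Let $\mathcal E$ be the event that, in some trial of the fictitious phase, the current list and coin would produce the guess $-1$ on the instance $z_i$. Its probability $\rho$ does not depend on $s_i$. The real phase agrees with the fictitious one until the first real guess $-1$.

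If $s_i=0$, every instance is $z_i$, so a guess $-1$ occurs exactly on $\mathcal E$. Whether a given trial is the first such trial does not depend on that trial's label. The expectation of (5) is therefore $\rho(\frac34-\frac14)=\rho/2$.

If $s_i=1$, then (5) is always at least $-1$. Outside $\mathcal E$, the phase ends either with a wrong guess on $z_0$, or with $N$ negative examples and no guess $-1$. In both cases (5) is at least 1. Its expectation is therefore at least $1-2\rho$.

Each phase thus has expected regret at least
$$\frac45\cdot\frac\rho2+\frac15(1-2\rho)=\frac15 .$$

After the last phase the adversary repeats $(z_0,+1)$, which cannot decrease the regret. The phases end almost surely, and the regret accumulated within them is always at most $2d$ in absolute value. By bounded convergence, $\mathbb ER_T(u_s)\ge d/6$ for large $T$. Some fixed $s$ attains this bound, which proves the theorem. $\square$

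### 3.2 High-probability bounds

The adversary of Theorem 3 reacts once in every phase. We now show that independent examples force almost the same regret at some time during the run.

**Theorem 5** *There are absolute constants $c,T_0>0$ with the following property. Let $p=2$, $UX\ge4$ and $T\ge\max\{k,T_0\}$. There is a dimension $n$ such that, for every mistake-driven algorithm, there are $u\in\mathcal W_U$ and a distribution of examples under which an i.i.d. sequence satisfies*
$$\mathbb E\max_{t\le T}R_t(u)\ge c\,k^{1/3}\Big(\frac T{\ln T}\Big)^{2/3}.$$
*Moreover, on some fixed sequence of at most $T$ examples, the final regret is at least half this amount with probability at least $T^{-2}$.*

For $UX=4$ we always have $D_{u,T}\le5T$. Hence, even on fixed sequences, Theorem 1(b) cannot be replaced by a dimension-free regret bound $D^a\,\mathrm{polylog}(D/\delta)$ with $a<2/3$.

We hide the positive examples in a random halfspace. Let $\psi(s)=\min\{1,(s-1)_+\}$ and $\kappa=\frac12\mathbb E\psi(\zeta)$, where $\zeta$ is standard normal. For $v\in\mathbb R^d$ and $z\in\{-1,+1\}^d$, put $\gamma_v(z)=v\cdot z/\sqrt d$. We write $\mathbb E_z$ for the uniform average over $z$. A function $\phi:\{-1,+1\}^d\to[0,1]$ *exposes* $v$ if

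$$\mathbb E_z\phi\ge1/T\qquad\text{and}\qquad\mathbb E_z[\phi\,\psi(\gamma_v)]<\kappa\,\mathbb E_z\phi .$$

The next lemma is proved in the appendix.

**Lemma 6** *A fixed $\phi$ exposes a standard Gaussian vector $v$ with probability at most $\pi_0=\exp\big(-\kappa^2d/(4\ln2T)\big)$.*

**Proof of Theorem 5.** Rescale so that $X=\sqrt2$. Then $k=2U^2$ and $U>2$. Set
$$d=\big\lceil k^{1/3}(T\ln^2T)^{2/3}\big\rceil,\qquad n=d+1,\qquad \alpha=\frac U{4\sqrt d}.$$
Since $d\ge k$, we have $\alpha\le1/2$.

Draw $v$ from the standard Gaussian law conditioned on two events: $\|v\|_2\le2\sqrt d$, and $v$ is not exposed by the constant function 1. Their intersection has probability at least $\frac34-\pi_0\ge\frac12$ when $T_0$ is large.

Instances have the form $x=(1,z/\sqrt d)$. With probability $\nu=\kappa/4$ the label is $-1$ and $z$ is uniform. Otherwise the label is $+1$ and $z$ has density $\psi(\gamma_v)/\mathbb E_z\psi(\gamma_v)$ relative to the uniform law. This density lies between $\psi(\gamma_v)$ and $1/\kappa$.

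*The comparison vector.* Let $u=(1-\alpha,\alpha v)$. Then $\|u\|_2\le1+U/2\le U$ and $u\cdot x=1+\alpha(\gamma_v-1)$. Positive examples have deviation 0. With $b=2/\alpha-1\ge3$, a negative example has deviation
$$2-\alpha+\alpha\gamma_v+\alpha(-\gamma_v-b)_+ .$$
We have $\mathbb E_z\gamma_v=0$, $\mathbb E_z\gamma_v^2\le4$, and $(s-b)_+\le s^2/(4b)$. The mean deviation of a negative example is therefore at most $2-2\alpha/3$.

*What the algorithm can learn.* Let $\phi_t(z)$ be the probability, given the seed and the past, that the algorithm would guess $-1$ on $z$ in trial $t$. Put $N=\lfloor c_1d/\ln^2T\rfloor$ for a small absolute constant $c_1$. Let $\tau$ be the trial of the $N$-th guess $-1$, or $T$ if that comes first. Let $\mathcal B$ be the event that $\phi_t$ exposes $v$ for some $t\le\tau$.

For each trial $s$, draw in advance its label, a negative sample $z_s^-$ and a positive sample $z_s^+$. Let $S$ be the set of trials before $t$ with guess $-1$. The earlier mistakes are the negative trials outside $S$ and the positive trials in $S$. Thus $\phi_t$ is determined by $t$, $S$, the seed, the labels, the negative samples, and $(z_s^+)_{s\in S}$.

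Fix a pair $(t,S)$ with $|S|<N$, and consider the function obtained in this way. Compare the joint law of $v$ and the data determining this function with the law in which the $z_s^+$ are uniform and $v$ is an independent standard Gaussian. The density of the former with respect to the latter is at most $2\kappa^{-N}$. There are at most $T^N$ pairs $(t,S)$. By Lemma 6,
$$\Pr(\mathcal B)\le2(T/\kappa)^N\pi_0\le1/T,$$
provided $c_1$ is small and $T_0$ is large.

*The regret.* Given $v$, the seed and the past, let $P_t^+$ and $P_t^-$ be the probabilities of a wrong and a right guess $-1$ in trial $t$. Then
$$P_t^-=\nu\,\mathbb E_z\phi_t,\qquad P_t^+\ge(1-\nu)\,\mathbb E_z[\phi_t\psi(\gamma_v)].$$
The conditional expected increase of the regret is at least $\nu\alpha/3+P_t^+-P_t^-$.

If $\mathbb E_z\phi_t\ge1/T$ and $\phi_t$ does not expose $v$, then $P_t^+\ge3P_t^-$. If $\mathbb E_z\phi_t<1/T$, then $P_t^-\le\nu/T$. In all cases,
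$$P_t^+-P_t^-\ge\tfrac12(P_t^++P_t^-)-\tfrac1T-\mathbf 1\{\phi_t\text{ exposes }v\}.$$

Summing over $t\le\tau$ gives
$$\mathbb ER_\tau(u)\ge\mathbb E\Big[\frac{\nu\alpha\tau}3+\frac12\#\{\text{guesses }-1\text{ up to }\tau\}\Big]-2\ge\min\Big\{\frac{\nu\alpha T}3,\frac N2\Big\}-2 .$$
Both terms of the minimum are of order $k^{1/3}(T/\ln T)^{2/3}$. Fixing $v$ by averaging proves the first claim.

Call the resulting lower bound $\rho$. We may assume $\rho\ge2$. Since $R_t(u)\le T$, the maximum is at least $\rho/2$ with probability at least $1/T$. Some fixed $t$ therefore has $\Pr(R_t(u)\ge\rho/2)\ge T^{-2}$. Fixing the first $t$ examples by averaging proves the second claim. $\square$

## 4 A randomly tuned algorithm for fixed sequences

The lower bounds leave open the expected regret at the end of a fixed sequence. Here the exponent $2/3$ can be avoided.

**Theorem 7** *Given $p$, $n$, $U$ and $X$, there is a mistake-driven algorithm such that, for every fixed sequence of any length $T$ and every $u\in\mathcal W_U$,*
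$$\mathbb EM_T\le\tfrac12D+O\big(\sqrt{kD}\,\ln^3Z+k\ln^5Z\big),$$
*where $D=D_{u,T}$ and $Z=2+k+D$. The algorithm knows neither $D$ nor $T$.*

The idea is to expand $\sigma_1(u\cdot x)$ as $\sum_j2^{-j}h_j(x)$, with digits $h_j(x)\in[-1,1]$. Learning the $j$-th digit costs about $2^j\sqrt{kD}$ in regret. The algorithm tunes itself for that digit with probability $2^{-j}$, so each digit contributes about $\sqrt{kD}$ to the expectation. This is a form of chaining, whose use with partial feedback is studied in [CGGG17, FK18]. Here each run is tuned for only one level of the chain.

### 4.1 Two tools

The first tool is a Weighted Majority counterpart of Figure 1, shown in Figure 2. Its experts are functions $h:\mathbb R^n\to[-1,1]$, with losses $\ell_t(h)=\frac12(1-y_th(x_t))$.

> **Parameters:** a prior $P$ on experts, and $\Lambda\ge1$. Initially $\hat L_0\equiv0$.
>
> **For** $t=1,2,\dots$:
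>
> 1. Set $\epsilon_t=\frac14\sqrt{\Lambda/(\Lambda+M_{t-1}+1)}$ and $c_t=1-2\epsilon_t$. Let $W_t$ have density proportional to $\exp(-\epsilon_t\hat L_{t-1}/2)$ with respect to $P$.
> 2. Make a random guess with mean $\sigma_{c_t}\big(\mathbb E_{h\sim W_t}h(x_t)\big)$.
> 3. If the guess is right, set $\hat L_t=\hat L_{t-1}$. Otherwise set
> $$\bar\ell_t=\mathbb E_{W_t}\ell_t,\qquad b_t=\frac{c_t}{\bar\ell_t-\epsilon_t/2},\qquad\hat L_t=\hat L_{t-1}+b_t\ell_t .$$

*Figure 2: The Weighted Majority subroutine.*

For the analysis, define $b_t$ by this formula whenever $l_t>0$, and let $b_t=0$ otherwise.

**Lemma 8** *In Figure 2 we have $l_tb_t\le1$ and $m_tb_t\le8\sqrt{1+M_T/\Lambda}$ for $t\le T$. On every run and for every distribution $Q$ on experts,*
$$M_T-\min\Big\{\frac{M_T}2,\sqrt{\Lambda M_T}\Big\}\le\sum_{t\le T}m_tb_t\,\mathbb E_Q\ell_t+8\,\mathrm{KL}(Q\|P)\sqrt{1+M_T/\Lambda}.$$

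**Proof.** We have $l_t=\min\{1,(\bar\ell_t-\epsilon_t)_+/c_t\}$. If $l_t>0$ then $\bar\ell_t>\epsilon_t$, so $l_tb_t\le1$, $b_t\le2/\epsilon_t$ and $b_t\bar\ell_t\le2$. On mistaken trials, $2/\epsilon_t\le8\sqrt{1+M_T/\Lambda}$. This gives the first two claims.

For the third we use the standard potential
$$\Phi_t(\eta)=-\frac1\eta\ln\mathbb E_Pe^{-\eta\hat L_t},$$
which is nonincreasing in $\eta$ by the power mean inequality (see, e.g., [REGK14]). On a mistaken trial, the inequalities $e^{-s}\le1-s+s^2/2$ for $s\ge0$ and $\ell_t^2\le\ell_t$ give

$$\Phi_t(\epsilon_t/2)-\Phi_{t-1}(\epsilon_t/2)\ge b_t\bar\ell_t-\frac{\epsilon_t}4b_t^2\bar\ell_t\ge b_t\Big(\bar\ell_t-\frac{\epsilon_t}2\Big)=c_t .$$

Let $\epsilon$ be the value of $\epsilon_t$ at the last mistake (if there is none, the claim is trivial). Since $\epsilon_t$ is nonincreasing, summation and the variational formula for relative entropy yield
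$$\sum_{t\le T}m_tc_t\le\Phi_T(\epsilon/2)\le\mathbb E_Q\hat L_T+\frac2\epsilon\mathrm{KL}(Q\|P).$$
Finally, $\sum_t2m_t\epsilon_t\le\min\{M_T/2,\sqrt{\Lambda M_T}\}$. $\square$

We also need experts that approximate $u\cdot x$ without looking at past examples, since correctly classified examples are lost. The second tool provides them. Its proof is in the appendix.

**Lemma 9** *For every $\beta\in(0,1]$ and integer $r\ge1$ there is a distribution $P_{\beta,r}$ on functions $F:\mathbb R^n\to\mathbb R$ with the following property. For every $u\in\mathcal W_U$ there is a distribution $Q^u_{\beta,r}$ such that*
$$\mathrm{KL}(Q^u_{\beta,r}\|P_{\beta,r})=O\big(rk\beta^{-2}\ln(2k/\beta)\big)$$
*and, for each $x$ with $\|x\|_p\le X$,*
$$\Pr_{F\sim Q^u_{\beta,r}}\big(|F(x)-u\cdot x|>\beta\big)\le e^{-r}.$$

### 4.2 The algorithm and its analysis

Given functions $F_1,F_2,\dots$, define digits $h_j$ and partial sums $H_j$ by $H_0=0$ and

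$$h_j=\sigma_1\big(2^j(\sigma_1(F_j)-H_{j-1})\big),\qquad H_j=H_{j-1}+2^{-j}h_j .$$

Let $P^{j,r}$ be the law of $h_j$ when the $F_i\sim P_{2^{-i},r}$ are independent, and put $P=\sum_{j,r\ge1}2^{-j-r}P^{j,r}$.

The algorithm draws a seed $J$ with $\Pr(J=j)=2^{-j}$ for $j\ge1$. It then runs Figure 2 with prior $P$ and $\Lambda=k4^J$.

**Proof of Theorem 7.** Let $j^*\ge1$ be the least integer with $4^{j^*}\ge Z/k$. Put
$$N=\lceil C_0Z^3\rceil,\qquad r=\big\lceil\ln\big(8j^*N\sqrt{1+N}\big)\big\rceil,$$
where $C_0\ge1$ is an absolute constant chosen below.

Draw independent $F_i\sim Q^u_{2^{-i},r}$, and let $Q_j$ be the law of $h_j$. Relative entropy is additive over independent draws and does not increase under mappings. Together with $P\ge2^{-j-r}P^{j,r}$ and Lemma 9, this gives

$$\mathrm{KL}(Q_j\|P)\le Gk4^j\quad(j\le j^*),\qquad G=C_1\ln N\ln Z, \tag{6}$$

where $C_1\ge1$ is absolute and independent of $C_0$.

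*The losses of the digits.* Let $\mathcal A_{j,t}$ be the event that $|F_i(x_t)-u\cdot x_t|\le2^{-i}$ for all $i\le j$. Write $s=\sigma_1(u\cdot x_t)$. We claim that $|H_j(x_t)-s|\le2^{-j}$ on $\mathcal A_{j,t}$.

The claim holds for $j=0$. If it holds for $j-1$, then the intervals $I$ and $I'$ of radius $2^{-j}$ around $H_{j-1}(x_t)$ and $s$ intersect. The value $H_j(x_t)$ is the point of $I$ nearest to $\sigma_1(F_j(x_t))\in I'$. It therefore lies in $I'$, which proves the claim.

Let $j'\le j^*$ be the last index for which $\mathcal A_{j',t}$ holds, possibly 0. Then
$$\sum_{j\le j'}2^{-j}\ell_t(h_j)=\tfrac12\big(1-2^{-j'}-y_tH_{j'}(x_t)\big)\le\tfrac12(1-y_ts)\le\tfrac12\Delta_t .$$

Define $\lambda_{j,t}=\mathbb E[\ell_t(h_j)\mathbf 1_{\mathcal A_{j,t}}]$ and $L_j=\sum_{t\le T}\lambda_{j,t}$. These are deterministic numbers because the sequence is fixed. They satisfy

$$\sum_{j\le j^*}2^{-j}L_j\le\frac D2,\qquad\mathbb E_{Q_j}\ell_t\le\lambda_{j,t}+j^*e^{-r}. \tag{7}$$

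In particular, $L_1\le D$.

*A bound on every run.* Consider a prefix of the sequence on which the algorithm makes $M\le N$ mistakes. Then $\sum_tm_tb_t\le8N\sqrt{1+N}$. By Lemma 8, (6), (7) and the choice of $r$, for every $j\le j^*$,

$$M-\min\Big\{\frac M2,\sqrt{\Lambda M}\Big\}\le\sum_tm_tb_t\lambda_{j,t}+1+8Gk4^j\sqrt{1+M/\Lambda}. \tag{8}$$

If some prefix had $M=N$, then (8) with $j=1$ would imply
$$N/2\le8\sqrt{1+N}\,(D+4Gk)+1=O(N^{5/6}\ln^2N).$$
This is false for large $C_0$. Hence $M_T<N$ on every run, and (8) holds for the whole sequence.

*Averaging over the seed.* Put $\mu_i=\mathbb E[M_T\mid J=i]$. We take conditional expectations in (8), using $l_tb_t\le1$ and Jensen's inequality. For every $i$, the choice $j=1$ gives
$$\mu_i/2\le D+1+32Gk\sqrt{1+\mu_i/k}.$$
Thus $\mu_i\le B:=C_2(D+G^2k)$ for an absolute constant $C_2\ge3$. Note that $B\ge Z$.

For $i\le j^*$ we choose $j=i$ instead. Since $\Lambda=k4^i\le4Z\le4B$,
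$$\mu_i\le L_i+1+2^i\sqrt{kB}+8G2^i\sqrt{5kB}\le L_i+20G2^i\sqrt{kB}.$$

Finally, $\Pr(J>j^*)=2^{-j^*}\le\sqrt{k/Z}$. By (7),
$$\mathbb EM_T=\sum_{i\ge1}2^{-i}\mu_i\le\frac D2+20j^*G\sqrt{kB}+B\sqrt{k/Z}.$$
The theorem follows from $j^*=O(\ln Z)$ and $G=O(\ln^2Z)$. $\square$

The last step requires the runs with different seeds to face the same examples. This is where the proof fails against a reactive adversary, as Theorem 3 shows it must.

## 5 Conclusions and open problems

Randomization halves the leading term of the $p$-norm Perceptron bound even when the algorithm learns only from its actual mistakes. For $UX\ge4$, $D\ge k$ and large dimension, the optimal regret against reactive adversaries is $\Theta(k^{1/3}D^{2/3})$, and a self-confident tuning attains it. On fixed sequences, a random tuning recovers the unrestricted bound (1) in expectation, up to logarithms. By Theorem 5, that improvement cannot be made to hold with high probability when $p=2$.

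We do not know whether the bound of Theorem 7 can be attained in polynomial time, or whether its logarithmic factors are needed. Our lower bounds use a dimension that grows with $D$, and we have not determined the optimal dependence on a fixed dimension.

## A Appendix

Here we prove Lemmas 4, 6 and 9.

### Proof of Lemma 4

Rescale so that $X=2$. Then $U\ge2$ and $k=4(p-1)U^2$. Identify $\mathbb R^n$ with the functions of $\xi\in\{-1,+1\}^d$. After scaling instances by $n^{-1/p}$ and comparison vectors by $n^{-1/q}$, we may compute norms and inner products under the uniform law of $\xi$.

Let $\theta=16/(UN)\le1$, and note that $d\theta^2\le p-1$. We use a Riesz product:
$$z_0=1,\qquad z_i=1+\xi_i,\qquad u_s=1+\frac U8\Big(\prod_{i=1}^d(1-\theta s_i\xi_i)-1\Big).$$
Then $\|z_i\|_p\le2$, $\mathbb Eu_s=1$ and $\mathbb E[u_s\xi_i]=-2s_i/N$. This gives the required inner products.

Since $1<q\le2$, we have $(1+a)^q\le(1+a)(1+(q-1)a)$ for $a\ge-1$. Each factor of the product thus has $q$-th moment at most $1+(q-1)\theta^2$. By independence, the product has $q$-norm at most $e^{d\theta^2/p}\le e$. Hence $\|u_s\|_q\le1+U(e+1)/8\le U$. $\square$

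### Proof of Lemma 6

We may assume $\mathbb E_z\phi\ge1/T$. Let $\mathbb E_\phi$ denote expectation under the density $\phi/\mathbb E_z\phi$, and put $\Psi(v)=\mathbb E_\phi\psi(\gamma_v)$. For each $z$, the variable $\gamma_v(z)$ is standard normal, so $\mathbb E\Psi(v)=2\kappa$.

For a unit vector $a$ and $s>0$, Jensen's inequality gives
$$\exp\big(s\,\mathbb E_\phi|a\cdot z|\big)\le T\,\mathbb E_ze^{s|a\cdot z|}\le2Te^{s^2/2}.$$
Optimizing $s$ yields $\mathbb E_\phi|a\cdot z|\le\sqrt{2\ln2T}$.

Since $\psi$ is 1-Lipschitz, $\Psi$ has Lipschitz constant at most $K=\sqrt{2\ln(2T)/d}$. Gaussian concentration now gives $\Pr(\Psi(v)<\kappa)\le e^{-\kappa^2/(2K^2)}=\pi_0$. $\square$

### Proof of Lemma 9

Coordinate sampling is used in [ABF22] to estimate such inner products, at a cost logarithmic in $n$. To remove the dependence on $n$, we hide the sampled coordinate among random scalings and recover its value by taking a maximum, as in max-stable sketches [And17].

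Put $\varepsilon=\beta/(UX)$. If $\varepsilon\ge1$, the function $F=0$ suffices. Otherwise rescale so that $U=X=1$; the required accuracy is then $\varepsilon$. Set
$$N=\lceil64/\varepsilon^2\rceil,\qquad K=8N(6/\varepsilon)^p,\qquad A=\Big(\int_1^2s^{-1/p}\,ds\Big)^{-1}\le\sqrt2 .$$

*One sample.* Under $P_0$, the pairs $(\xi_i,\tau_i)$ for $i\le n$ are independent and uniform on $\{-1,+1\}\times(0,K)$. Let $F_0(x)$ be the number of largest absolute value among the $A\xi_ix_i\tau_i^{-1/p}$, with ties broken by index.

To define $Q_0$, first draw these pairs from $P_0$. Then choose an index $I$, equal to $i$ with probability $\pi_i=|u_i|^q$. With the remaining probability choose no index. If $I=i$, overwrite $\xi_i$ by $\operatorname{sign}(u_i)$ and $\tau_i$ by a uniform draw from $(\pi_i,2\pi_i)$.

Let $S$ count the indices with $\xi_i=\operatorname{sign}(u_i)$ and $\tau_i\in(\pi_i,2\pi_i)$. Then
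$$\frac{dQ_0}{dP_0}\le1+2KS,\qquad \mathbb E_{Q_0}S\le1+\frac1{2K}.$$
By Jensen's inequality,
$$\mathrm{KL}(Q_0\|P_0)\le\ln(2+2K)=O\big(p\ln(2/\varepsilon)\big).$$

Let $V=A\xi_Ix_I\tau_I^{-1/p}$, with $V=0$ if no index is chosen. Then
$$\mathbb EV=\sum_i\operatorname{sign}(u_i)\pi_i^{1/q}x_i=u\cdot x,\qquad\mathbb E|V|^p\le A^p\sum_i|x_i|^p\le A^p.$$
In particular $\mathbb EV^2\le2$, because $p\ge2$.

The probability that some original pair gives a number larger than $\varepsilon/4$ in absolute value is at most
$$\frac1K\sum_i\big(4A|x_i|/\varepsilon\big)^p\le\frac1{8N}.$$
Outside this event, either $F_0(x)=V$, or both have absolute value at most $\varepsilon/4$. Hence $|F_0(x)-V|\le\varepsilon/2$.

*Amplification.* Average $N$ independent copies of $F_0$. By Chebyshev's inequality and a union bound, under $Q_0^{\otimes N}$ this average misses $u\cdot x$ by more than $\varepsilon$ with probability at most
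$$\frac8{N\varepsilon^2}+\frac18\le\frac14 .$$
Let $F$ be the median of $8r+1$ independent averages. By Hoeffding's inequality, its failure probability is at most $e^{-r}$.

Take $P_{\beta,r}$ and $Q^u_{\beta,r}$ to be the laws of $F$ when the samples come from $P_0$ and $Q_0$, respectively. Their relative entropy is at most
$$(8r+1)N\,\mathrm{KL}(Q_0\|P_0)=O\big(rp\,\varepsilon^{-2}\ln(2/\varepsilon)\big).$$
The lemma follows from $p\,\varepsilon^{-2}\le2k\beta^{-2}$ and $1/\varepsilon\le k/\beta$. $\square$
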